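# Identifying Regular Distributions from the Moments of Their n-Gram Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment kernels compare two weighted automata through the first $m$ moments of the counts of all strings of length at most $n$. They were introduced because expected counts discard part of a distribution. We ask how much of it the higher moments recover.

We determine, up to an additive constant, the $n$-gram order at which these moments identify almost every $N$-state automaton over an alphabet of size $\sigma\ge2$. For all $N$ and $m$, it is $\log_\sigma(N^2/\min(m,N))+O(1)$. Higher moments thus reduce the order $2\log_\sigma N$ required by expected counts to $\log_\sigma N$, and no further. The identification is global: no inequivalent automaton with at most $N$ states has the same moments.

For a fixed order $n\ge3$ and a large vocabulary, we also show that higher moments raise the number of identifiable states from $O(\sigma^{(n-1)/2})$ to $\Theta(\sigma^{n-1})$.

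**Keywords:** moment kernels, weighted automata, $n$-gram counts, identifiability, realization theory

## 1. Introduction

Distributions over sequences are often given by weighted automata and compared through the counts of short strings. The moment kernels of Cortes and Mohri (2005) use the higher moments of each count along with its expectation. Those authors gave algorithms for computing the kernels and found that second moments improve spoken-dialog classification.

This leaves open how much information the higher moments contain. Each of them concerns the count of a single string, so no covariance between different counts is recorded. On the other hand, the occurrences of a string may lie far apart, so these moments reflect long-range structure. We measure their information by the $n$-gram order needed to identify an automaton with $N$ states.

For expected counts the answer follows from classical realization theory (Schützenberger, 1961; Carlyle & Paz, 1971), which also underlies spectral learning from substring expectations (Balle et al., 2014). Order $2\lceil\log_\sigma N\rceil+1$ suffices for a generic automaton, and a parameter count shows that the factor 2 is necessary. For generic hidden Markov models, Huang et al. (2016) improved the window length of Allman, Matias, and Rhodes (2009) to $O(\log_\sigma N)$ and conjectured the same value $2\lceil\log_\sigma N\rceil+1$. Length $2\log_\sigma N$ is also where words in generic matrices begin to span the matrix algebra (Klep & Špenko, 2016). The work on higher moments of pattern counts that we know, such as Nuel (2010), computes them from a given model.

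We prove that with $m$ moments the threshold is
$$\log_\sigma\frac{N^2}{\min(m,N)}+O(1),$$
with absolute constants. Multiplying the number of moments by $\sigma$ saves one symbol, until the order has been halved.

At these orders the available Hankel matrices are too small to have rank $N$, so the usual reconstruction fails. Results on generic linear measurements (Breiding et al., 2023) do not apply either, since our measurements are prescribed. We proceed in two stages. First, for automata with about $m/3$ slowly decaying modes, the moments reveal a few eigenvalues for each string, and these determine the transition matrices locally. Second, we pass from local to global uniqueness by finding the $N$-dimensional linear spaces contained in the set of all moment vectors. Recovering a variety from the lines through a general point is a familiar idea in projective geometry (see, e.g., Hwang & Mok, 2001), but our argument is direct.

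Section 2 gives the preliminaries. Section 3 states the main theorem and treats the lower bound and the case of expected counts. Section 4 proves the general case, and Section 5 sharpens it for large vocabularies.

## 2. Preliminaries

### 2.1. Weighted automata

Let $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma\ge2$. Logarithms are to base $\sigma$. An $N$-state *weighted automaton* $A$ consists of a real row vector $\alpha$, real $N\times N$ matrices $M_a$ for $a\in\Sigma$, and a real column vector $\beta$. It defines $[\![A]\!](u)=\alpha M_u\beta$, where $M_u$ is the product of the matrices along $u$.

We call $A$ *convergent* if $\sum_a|M_a|$, with entrywise absolute values, has spectral radius less than 1. All automata below are convergent. We call $A$ *probabilistic* if its weights are non-negative, $\alpha\mathbf 1=1$, and $\beta+\sum_aM_a\mathbf 1=\mathbf 1$. Put
$$G=\Big(I-\sum_aM_a\Big)^{-1},\qquad\lambda=\alpha G,\qquad\gamma=G\beta .$$

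We identify $A$ with the triple $(\lambda,M,\gamma)$, and write $\mathcal X$ for the set of all complex triples with $I-\sum_aM_a$ invertible. The *conjugates* of a triple are the triples $(\lambda S,S^{-1}MS,S^{-1}\gamma)$. A triple is *minimal* if the rows $\lambda M_x$ and the columns $M_x\gamma$ both span $\mathbb C^N$. Conjugation acts freely on minimal triples. The $N$-state automata that define the same function as a minimal one are its conjugates (Berstel & Reutenauer, 2011, Chapter 2).

A property is *generic* on an irreducible variety if it holds outside a proper closed subvariety. A Zariski-open condition is generic as soon as it holds at one point, and finitely many generic conditions can be imposed together.

### 2.2. Moments of counts

Let $|u|_x$ be the number of possibly overlapping occurrences of $x$ in $u$, and let
$$c_k^A(x)=\sum_u|u|_x^k\,[\![A]\!](u).$$
The *$(m,n)$-profile* of $A$ consists of its total mass and the numbers $c_k^A(x)$ for $1\le k\le m$ and $1\le|x|\le n$. Two distributions have the same profile exactly when they are at distance zero for the sum $\sum_{k\le m}\mathcal K_k^n$ of the moment kernels of Cortes and Mohri.

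The next formula is a matrix form of the standard treatment of overlaps (Goulden & Jackson, 1979; Guibas & Odlyzko, 1981). Let $O(x)$ be the set of strings $z$ with $0<|z|<|x|$ such that $xz$ ends with $x$, and put $C_x=GM_x+\sum_{z\in O(x)}M_z$.

**Proposition 1.** *For $k\ge1$ and non-empty $x$,*
$$\sum_u\binom{|u|_x}{k}[\![A]\!](u)=\lambda M_xC_x^{k-1}\gamma. \tag{1}$$
*Two $N$-state automata with the same $(2N,n)$-profile have the same $(m,n)$-profile for every $m$.*

**Proof:** Cut a string with $k$ marked occurrences of $x$ at the end of each one. The first piece is in $\Sigma^*x$, the next $k-1$ are in $\Sigma^*x\cup O(x)$, and the last is arbitrary. This is a bijection, and summing weights gives (1). By the Cayley–Hamilton theorem, the difference of two sequences (1) satisfies a recurrence of order $2N$ in $k$. It therefore vanishes if its first $2N$ terms do. □

The total mass is $\lambda\gamma-\sum_a\lambda M_a\gamma$. Up to an invertible linear map, the profile is therefore
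$$\Phi(\lambda,M,\gamma)=\Big(\lambda\gamma,\ \big(\lambda M_xC_x^{k-1}\gamma\big)_{1\le|x|\le n,\ 1\le k\le m}\Big).$$
The map $\Phi$ is defined on all of $\mathcal X$, is invariant under conjugation, and is linear in each of $\lambda$ and $\gamma$.

## 3. Identification from counts

### 3.1. Definition and main result

An $N$-state automaton is *$(m,n)$-determined* if every automaton with at most $N$ states and the same $(m,n)$-profile defines the same function.[1]

**Theorem 1.** *Let $\sigma\ge2$ and $N,m\ge1$, and put $\Lambda=\log(N^2/\min(m,N))$.*

*(a) If $n\ge\Lambda+8$, a generic $N$-state automaton is $(m,n)$-determined.*

*(b) If $n\le\Lambda-2$, a generic $N$-state automaton is not $(m,n)$-determined.*

Both statements also hold for almost every probabilistic automaton. Indeed, an automaton with positive weights becomes probabilistic after conjugating by $\operatorname{diag}(\gamma)$ and rescaling $\alpha$. This identifies the positive automata with the product of the positive probabilistic ones and $\mathbb R_{>0}^{N+1}$. Being determined does not depend on the second factor, so Fubini's theorem applies.

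### 3.2. Lower bound

**Proposition 2.** *If $\min(m,2N)\,\sigma^{n+1}\le(\sigma-1)^2N^2$, a generic $N$-state automaton is not $(m,n)$-determined.*

**Proof:** By Proposition 1 we may assume $m\le2N$. Then $\Phi$ has fewer than $m\sigma^{n+1}/(\sigma-1)\le(\sigma-1)N^2$ coordinates, while there are $\sigma N^2+2N$ parameters. Near a minimal automaton at which $d\Phi$ has maximal rank, the real level set of $\Phi$ is a manifold of dimension greater than $N^2$. The conjugates of the automaton form a set of dimension only $N^2$. □

If $n\le\Lambda-2$, then $\min(m,2N)\sigma^{n+1}\le2N^2/\sigma\le N^2$. This proves Theorem 1(b).

### 3.3. Case of expected counts

Let $\Pi_q$ be the matrix formed by the first $q$ rows of the identity.

**Lemma 1.** *Let $q\le N\le q\sigma^h$ and $c\in\Sigma$. There are strictly upper triangular $N\times N$ matrices $Y_a$ such that $\Pi_qY_c=0$ and the rows of the matrices $\Pi_qY_w$, $|w|\le h$, span $\mathbb C^N$. If $c=1$, one may also require $\operatorname{rank}Y_0\le N/2$.*

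**Proof:** Take a forest with $q$ roots. Give each root a child for every letter except $c$, and each other vertex a child for every letter. There are $q\sigma^h$ vertices of depth at most $h$. Keep the first $N$ in breadth-first order, listing each $0$-child last among its siblings. Let $Y_a$ be the adjacency matrix of the $a$-edges.

If $c=1$, pair each $0$-child with its parent when the parent is a root, and with its $1$-sibling otherwise. These pairs are disjoint, so at most $N/2$ edges are labeled $0$. □

The following fact is classical.

**Proposition 3.** *Suppose the rows $\lambda M_x$ and the columns $M_x\gamma$ with $|x|\le h$ both span. Then the numbers $\lambda M_x\gamma$, $|x|\le2h+1$, determine the triple up to conjugation among triples of the same size.*

**Proof:** Collect these rows and columns in matrices $U$ and $V$. Let $U',V'$ be the corresponding matrices for a second triple with the same numbers. Since $UV=U'V'$ has rank $N$, we have $U'=US$ and $V'=S^{-1}V$ for some invertible $S$. Then $UM_aV=U'M_a'V'$ gives $M'_a=S^{-1}M_aS$. □

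By Lemma 1 and its transpose, the hypothesis is generic for $h=\lceil\log N\rceil$. This proves Theorem 1(a) when $\min(m,N)\le3$, since then $2h+1<\Lambda+5$.

## 4. General case

From now on $N\ge2$. We use the coordinates
$$Y_0=I-\sum_aM_a,\qquad Y_a=M_a\quad(a\ne0).$$
The non-commutative polynomials of degree at most $\ell$ in $Y$ are the same as those in $M$. In particular, if $\deg P\le n$, then $\lambda P(Y)\gamma$ is a fixed linear combination of coordinates of $\Phi$.

### 4.1. Rigid triples

Let $E$ be a $q\times N$ matrix and $F$ an $N\times q$ matrix. Call $(E,Y,F)$ *$\ell$-rigid* if the only solutions $(\dot E,\dot F)$ of
$$\dot EY_wF+EY_w\dot F=0\qquad(|w|\le\ell) \tag{2}$$
are the multiples of $(E,-F)$. This condition is Zariski-open and invariant under conjugation. Let $\mathcal V_j$ be the irreducible variety of tuples $Y$ with $\operatorname{rank}Y_0\le N-j$.

**Lemma 2.** *Let $j\le N/2$ and $N\le q\sigma^g$ with $g\ge0$. A generic triple $(E,Y,F)$ with $Y\in\mathcal V_j$ is $(g+1)$-rigid. If $q\le N$, there is a rigid example in which $E=F^\top=\Pi_q$, the matrix $Y_1$ is diagonal with distinct entries, and $Y_0$ has no zero entry.*

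**Proof:** Let $q\le N$ and $E=F^\top=\Pi_q$. Consider the irreducible family of $Y\in\mathcal V_j$ with $Y_1=\operatorname{diag}(\zeta_1,\dots,\zeta_N)$.

Take the example of Lemma 1 with $c=1$, and add to $Y_1$ a small diagonal matrix with distinct entries. The rows of $E$ are left eigenvectors of $Y_1$. Completing them to a basis of left eigenvectors gives a member of the family for which the rows of $EY_w$, $|w|\le g$, span. Transposition gives a member for which the columns of $Y_wF$ span. A generic member has both properties, distinct $\zeta_i$, and no zero entry in $Y_0$.

For such a member, apply (2) to the polynomials $Y_w(Y_1-\zeta_bI)$, $|w|\le g$, and read column $b$. This gives $(Y_1-\zeta_bI)\dot F_b=0$, so $\dot F_b=t_bF_b$ for a scalar $t_b$. Symmetrically, row $a$ of $\dot E$ is $t'_a$ times row $a$ of $E$. The equation for the letter $0$ now gives $t'_a+t_b=0$ for all $a,b$.

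If $q>N$, pad the example for $q=N$ with zero rows and columns. Equation (2) for the empty string forces the added rows of $\dot E$ and columns of $\dot F$ to vanish. □

For a triple $(\lambda,Y,\gamma)$, let $\bar L$ be the space of rows modulo $\lambda$, and $\bar R$ the space of columns modulo $\gamma$. Define
$$\mathcal A=\{X=P(Y):\ \deg P\le n,\ \lambda X=0,\ X\gamma=0\}.$$
Each $X\in\mathcal A$ gives a quadratic form $(\xi,\eta)\mapsto\xi X\eta$ on $\bar L\oplus\bar R$. A *null space* is a subspace of dimension $N-1$ on which all these forms vanish.

**Lemma 3.** *Let $n\ge3$. Suppose $(\Pi_1,Y,\Pi_1^\top)$ is $n$-rigid, $Y_1$ is diagonal with distinct entries, and some $Y_a$ has no zero entry. For every triple in a Euclidean neighborhood of this one, the only null spaces are $\bar L$ and $\bar R$.*

**Proof:** Throughout the neighborhood, identify $\bar L$ and $\bar R$ with the spans of coordinates $2,\dots,N$.

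At the given triple put $D=Y_1-(Y_1)_{11}I$. Then $D$, $D^2$ and $DY_aD$ are in $\mathcal A$. The form of $D$ is non-degenerate, so a null space $Z$ is its own orthogonal complement for that form. Since the form of $D^2$ also vanishes on $Z$, the space $Z$ is invariant under $(\xi,\eta)\mapsto(\xi D,D\eta)$.

Thus $Z$ is the sum of its intersections with the $N-1$ eigenplanes of this map. Each intersection is isotropic, so by dimension it is either the row axis or the column axis of its plane. If row axis $i$ and column axis $k$ both occurred, then $(DY_aD)_{ik}$ would vanish, which is false. Hence $Z$ is $\bar L$ or $\bar R$.

By rigidity, the map $P\mapsto(\lambda P(Y),P(Y)\gamma)$ has its largest possible rank $2N-1$ at the given triple. Its kernel therefore varies continuously nearby, and limits of null spaces are null. Suppose other null spaces existed along a sequence of triples tending to the given one. A subsequence of them would converge to $\bar R$, say, and so would consist of graphs of non-zero maps $\bar R\to\bar L$. Multiplying such a map by a scalar keeps its graph null. Normalizing the maps and taking a limit gives a third null space at the given triple, a contradiction. □

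### 4.2. Slow states

Fix $j$ with $1\le j\le N/2$. Put $h=\lceil\log(N/j)\rceil$ and $g=\lceil\log j\rceil$, and assume
$$n\ge2h+g+3,\qquad m\ge3j+1. \tag{3}$$
In particular, $n\ge\lceil\log N\rceil+2$.

Divide the states into $j$ consecutive blocks of non-decreasing sizes, each equal to $\lfloor N/j\rfloor$ or $\lceil N/j\rceil$. Call the first state of each block *slow*. Let $\mathcal P$ be the vector space of pairs $(H,Y)$ in which $H$ is a diagonal matrix supported on the slow states, $Y_0$ is a diagonal matrix supported on the other states, and the remaining $Y_a$ are arbitrary. Its dimension is $(\sigma-1)N^2+N$. The matrix $H$ will be a limit of rescaled matrices $G$.

**Lemma 4.** *For generic $(H,Y)\in\mathcal P$, each $HM_x$ with $1\le|x|\le n$ has $j$ distinct non-zero eigenvalues $\theta_{x,i}$. For $1\le|x|<n$, the corresponding left eigenvectors $f_{y,i}$, with $y\in\{x\}\cup x\Sigma$ and $1\le i\le j$, are pairwise non-proportional.*

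**Proof:** Let $U$ have a 1 in position $(i,i+1)$ for each slow $i$, and zeros elsewhere, so that $U^2=0$. Let $\zeta$ be a primitive $\sigma$-th root of unity, and take
$$M_a=(I+\zeta^aU)/\sigma. \tag{4}$$
Then $Y_0=0$ and $M_y=\sigma^{-|y|}(I+c(y)U)$, where $c(y)$ is the sum of $\zeta^a$ over the letters of $y$. The first claim holds here if $H$ has distinct non-zero entries on the slow states.

For distinct $y,y'\in\{x\}\cup x\Sigma$ we have $c(y)\ne c(y')$. So the $2j$ slow rows of $M_y$ and $M_{y'}$ are linearly independent here, and hence generically. Since $f_{y,i}$ is a combination of the slow rows of $M_y$, the second claim follows. □

**Proposition 4.** *At a generic point of $\mathcal P$, the differential of $\theta=(\theta_{x,i})$ has rank $(\sigma-1)N^2+1$. Consequently, the level sets of $\theta$ near such a point are locally the orbits of conjugation by diagonal matrices.*

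**Proof:** Generic orbits have dimension $N-1$, and $\theta$ is constant on them. So it suffices to prove the lower bound on the rank. We add one block at a time.

*A single block.* Consider a block of size $s\le\sigma^h$, with matrices $B_a$ in place of $Y_a$ and with entry $\kappa$ in $H$. Let $v=\Pi_1$. The eigenvalue for $x$ is $\kappa(M_x)_{11}$. Since $vB_0=0$, the eigenvalues for the single letters sum to $\kappa$. Hence the eigenvalues span the same space of functions as $\kappa\,vP(B)v^\top$, $\deg P\le n$.

Generically, the rows $vB_w$ with $|w|\le h$ span. To see this, take Lemma 1 with $q=1$ and $c=0$, add to $B_0$ a small diagonal matrix with distinct entries and first entry zero, and pass to a basis of left eigenvectors beginning with $v$. The same holds for columns.

By Proposition 3, our functions then determine $\kappa$, and determine $B$ up to conjugation. Since $B_0$ is diagonal with distinct entries, the conjugating matrix is monomial, and generic fibers have dimension at most $s-1$. The generic rank is thus $(\sigma-1)s^2+1$.

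*Attaching a block.* Let $(H,Y)$ now describe the preceding blocks, with $N'$ states in all. Put $q=(\sigma-1)s$, so that $N'\le js\le q\sigma^g$. Writing the new block first, set
$$\hat Y_a=\begin{pmatrix}B_a&tE_a\\F_a&Y_a\end{pmatrix},\qquad\hat H=\begin{pmatrix}\kappa v^\top v&0\\0&H\end{pmatrix},\qquad E_0=0,\quad F_0=0.$$
For generic $(\kappa,B)$ and small $H$ and $t$, the matrix $\hat H\hat M_x$ has a simple eigenvalue $\vartheta_x$ near $\kappa(\hat M_x)_{11}$. It is holomorphic in all parameters, including at $H=0$.

At $t=0$ the matrices are block triangular. There $\vartheta_x$ depends only on $(\kappa,B)$, and the other eigenvalues only on $(H,Y)$. Take $(H,Y)$ generic with $H$ small, form the Jacobian of all eigenvalues with respect to $(H,Y;\kappa,B;E,F)$, and divide the last group of columns by $t$. As $t\to0$, it tends to
$$\begin{pmatrix}d\theta_{\rm old}&0&*\\0&\partial_{\kappa,B}\vartheta&\partial_{E,F}\partial_t\vartheta\end{pmatrix}. \tag{5}$$
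By induction, $d\theta_{\rm old}$ has rank $(\sigma-1)N'^2+1$. It suffices to show that the second block row has rank at least $(\sigma-1)s^2+2qN'$, since these two numbers sum to $(\sigma-1)(N'+s)^2+1$.

By semicontinuity we may check this at $H=0$. There we may replace the $\vartheta_x$ by the functions $\kappa P(\hat Y)_{11}$, $\deg P\le n$. The $(\kappa,B)$ columns have rank $(\sigma-1)s^2+1$. It remains to find rows that vanish in these columns and have rank $2qN'-1$.

*Isolating the coupling.* Fix generic $B$ and $Y$. Choose a prefix-closed set $T$ of $s$ strings of length at most $h$ such that the rows $vB_y$, $y\in T$, form a basis. The set $T\Sigma\setminus T$ has $q+1$ elements, one of which is the letter $0$. For each of the other $q$ elements $z$, expanding $vB_z$ in this basis gives a polynomial
$$P_z=z-\sum_{y\in T}c_{z,y}\,y,\qquad vP_z(B)=0,\qquad\deg P_z\le h+1.$$
Define the rows $\tilde E_z$ of a $q\times N'$ matrix $\tilde E$ by
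$$(v,0)\,P_z\!\begin{pmatrix}B&E\\0&Y\end{pmatrix}=(0,\tilde E_z).$$

The linear map $E\mapsto\tilde E$ is bijective. Both spaces have dimension $qN'$, so we need only check injectivity. If $\tilde E=0$, the images of $(v,0)$ under the strings of $T$ span a subspace invariant under these triangular matrices. This subspace is the graph of an $s\times N'$ matrix $S$ with $vS=0$, and invariance means $E_a=B_aS-SY_a$. For $a=0$ this reads $B_0S=SY_0$. The diagonal entries of $B_0$ other than the first are not eigenvalues of $Y_0$. Hence $S=0$ and $E=0$.

Symmetrically, we obtain $q$ polynomials $Q_{z'}$ of degree at most $h+1$ with $Q_{z'}(B)v^\top=0$, and a linear bijection $F\mapsto\tilde F$.

Hold the coefficients of these polynomials fixed, and take $P=P_z\,w\,Q_{z'}$ with $|w|\le g+1$. By (3), $\deg P\le n$. At $t=0$, the function $\kappa P(\hat Y)_{11}$ vanishes to second order at the chosen $B$, so its row in (5) is zero in the $(\kappa,B)$ columns. At the chosen $B$,
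$$(v,0)P_z(\hat Y)=t\,(*,\tilde E_z)+O(t^2),\qquad Q_{z'}(\hat Y)\binom{v^\top}{0}=\binom{0}{\tilde F_{z'}}+O(t).$$
Therefore
$$P(\hat Y)_{11}=t\,\tilde E_zY_w\tilde F_{z'}+O(t^2).$$

At most half of the $N'$ old states are slow, and a generic matrix of bounded rank is diagonalizable. So Lemma 2 applies to our generic $Y$, and $(\tilde E,Y,\tilde F)$ is $(g+1)$-rigid for generic $E,F$. These rows thus have rank $2qN'-1$. □

### 4.3. Linear spaces of profiles

Let $p=(\lambda,H,Y,\gamma)$ with $(H,Y)\in\mathcal P$ and $H+Y_0$ invertible. For $\tau\ne0$, define $A_\tau(p)\in\mathcal X$ by replacing the zero entry of $Y_0$ at each slow state $i$ with $\tau/H_{ii}$. As $\tau\to0$, we have $\tau G\to H$ and $\tau C_x\to HM_x$.

Let $\Phi_\tau(p)$ be $\Phi(A_\tau(p))$ with coordinate $(x,k)$ multiplied by $\tau^{k-1}$. It extends holomorphically to $\tau=0$, with
$$\Phi_0(p)_{x,k}=\lambda M_x(HM_x)^{k-1}\gamma.$$
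For generic $p$, the matrix $HM_x$ has rank $j$ and is diagonalizable. So
$$\Phi_0(p)_{x,k}=\sum_{i=1}^j\rho_{x,i}\,\theta_{x,i}^k\quad(k\ge2),\qquad\rho_{x,i}=\frac{(\lambda M_xe_{x,i})(f_{x,i}\gamma)}{\theta_{x,i}}, \tag{6}$$
where $e_{x,i}$ is the right eigenvector with $f_{x,i}e_{x,i}=1$. Since $M_xe_{x,i}\ne0$, generically all $\rho_{x,i}$ are non-zero.

Call $p$ *good* if both $p$ and its transpose $(\gamma^\top,H,Y^\top,\lambda^\top)$ satisfy the following conditions:

- the conclusions of Lemma 4 and Proposition 4 hold;
- all $\rho_{x,i}$ and all entries of $\lambda$ are non-zero;
- $(\lambda,Y,\gamma)$ is $n$-rigid, and its only null spaces are $\bar L$ and $\bar R$.

The good points include a non-empty Euclidean-open set. Indeed, the first two conditions are generic. By Lemmas 2 and 3, the third holds near some triple with $Y\in\mathcal V_j$. It therefore holds near one with $Y_0$ diagonalizable, and it is invariant under conjugation.

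Fix a good point $p$. Abbreviate $\Phi_\tau(\xi,H,Y,\eta)$ to $[\xi,\eta]_\tau$, and put
$$\mathcal L_\tau=\{[\xi,\gamma]_\tau:\xi\in\mathbb C^N\},\qquad\mathcal R_\tau=\{[\lambda,\eta]_\tau:\eta\in\mathbb C^N\}.$$
Rigidity shows that these spaces have dimension $N$ for small $\tau$, and that
$$(\mathcal L_0+\mathcal R_0)/\mathbb C\Phi_0(p)\cong\bar L\oplus\bar R. \tag{7}$$

For each $x$, the $3j$ sequences $\theta_{x,i}^k$, $k\theta_{x,i}^k$, $k^2\theta_{x,i}^k$ are linearly independent on $2\le k\le3j+1$. The derivative of (6) along a tangent vector is
$$\sum_i\big(\dot\rho_{x,i}+k\,\rho_{x,i}\dot\theta_{x,i}/\theta_{x,i}\big)\,\theta_{x,i}^k. \tag{8}$$
A vector in the kernel of $d\Phi_0$ therefore has $\dot\theta=0$. By Proposition 4, after subtracting an infinitesimal diagonal conjugation it moves only $\lambda$ and $\gamma$. By rigidity, what remains is an infinitesimal conjugation by a scalar.

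Holding $\lambda$ fixed defines a slice transverse to diagonal conjugation, of dimension
$$d=(\sigma-1)N^2+2N.$$
We have shown that $\Phi_0$ is an immersion on this slice at $p$. Choose a linear map $\pi$ onto $\mathbb C^d$ such that $\pi\Phi_0$ is locally invertible there. The implicit function theorem gives $\delta>0$ and points $p_\tau(y)$ of the slice, holomorphic for $|\tau|,\|y\|<\delta$, with
$$p_\tau(0)=p,\qquad\pi\Phi_\tau(p_\tau(y))=\pi\Phi_\tau(p)+y.$$

Call a linear space $Z$ *$\tau$-flat* if it has dimension $N$, contains $\Phi_\tau(p)$, and satisfies
$$\Phi_\tau(p_\tau(\pi z))=\Phi_\tau(p)+z \tag{9}$$
for all small $z\in Z$. By the identity theorem, (9) then holds whenever $\|\pi z\|<\delta$. Hence a limit of $\tau$-flat spaces as $\tau\to0$ is $0$-flat. The spaces $\mathcal L_\tau$ and $\mathcal R_\tau$ are $\tau$-flat, since every point near $p$ is diagonally conjugate to a nearby point of the slice.

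**Proposition 5.** *For all sufficiently small $\tau$, the only $\tau$-flat spaces are $\mathcal L_\tau$ and $\mathcal R_\tau$.*

**Proof:** *The case $\tau=0$.* Let $Z$ be $0$-flat and $z\in Z$. Along the curve $p_0(t\pi z)$, the second derivative of (6) vanishes. Its coefficient of $k^2\theta_{x,i}^k$ is $\rho_{x,i}(\dot\theta_{x,i}/\theta_{x,i})^2$, so $\theta$ is constant. By Proposition 4, the curve is diagonally conjugate to a curve $(\lambda(t),H,Y,\gamma(t))$ through $p$. Thus
$$z=[\dot\lambda,\gamma]_0+[\lambda,\dot\gamma]_0.$$
For $X\in\mathcal A$, the function $\lambda(t)X\gamma(t)$ is a linear combination of coordinates of $\Phi_0$, and so is affine in $t$. Its second derivative at $0$ is $2\dot\lambda X\dot\gamma$. Hence $Z$ gives a null space in (7), and $Z$ is $\mathcal L_0$ or $\mathcal R_0$.

*Reduction to a first-order deformation.* Suppose other flat spaces $Z_\nu$ exist for a sequence $\tau_\nu\to0$. A subsequence converges to $\mathcal L_0$ or $\mathcal R_0$. We treat $\mathcal R_0$. The other case is symmetric, since transposing $p$ only reverses the strings that index $\Phi_0$.

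Fix a complement $\mathcal C$ of $\mathcal R_0$. For large $\nu$,
$$Z_\nu=\{[\lambda,\eta]_{\tau_\nu}+\varepsilon_\nu\phi_\nu(\eta):\eta\in\mathbb C^N\},$$
where $0<\varepsilon_\nu\to0$ and $\phi_\nu:\mathbb C^N\to\mathcal C$ is linear of norm 1, with $\phi_\nu(\gamma)=0$. Pass to a subsequence with $\phi_\nu\to\phi\ne0$.

Fix $\eta$ and a small $t\ne0$. Apply (9) to $t[\lambda,\eta]_{\tau_\nu}+t\varepsilon_\nu\phi_\nu(\eta)$ and to $t[\lambda,\eta]_{\tau_\nu}$. Subtract, divide by $t\varepsilon_\nu$, and let $\nu\to\infty$. This shows that
$$\phi(\eta)\ \text{is in the image of }d\Phi_0\text{ at }(\lambda,H,Y,\gamma+t\eta)\ \text{for all small }t\ne0. \tag{10}$$

*The deformation fixes the eigenvalues.* Let $\dot\theta_{x,i}(t)$ be the derivatives of the eigenvalues along a tangent vector given by (10). At that point the coefficient in (6) is $\rho_{x,i}(1+t\omega_{x,i})$, where $\omega_{x,i}=f_{x,i}\eta/f_{x,i}\gamma$. Since $\phi(\eta)$ does not depend on $t$, formula (8) gives constants $b_{x,i}$ with
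$$\dot\theta_{x,i}(t)=\frac{b_{x,i}}{1+t\omega_{x,i}}.$$
On $\mathcal P$ we have $Y_0H=0$, and hence $\operatorname{tr}(HM_x)=\sum_a\operatorname{tr}(HM_{xa})$. Differentiating gives, for $1\le|x|<n$,
$$\sum_i\frac{b_{x,i}}{1+t\omega_{x,i}}=\sum_{a}\sum_i\frac{b_{xa,i}}{1+t\omega_{xa,i}}.$$
By Lemma 4, for generic $\eta$ the numbers $\omega$ in this identity are distinct. The functions $1/(1+t\omega)$ are then linearly independent. So all $b_{x,i}$ vanish, and $\dot\theta(t)=0$.

*The deformation is zero.* For generic $\eta$, Proposition 4 now gives
$$\phi(\eta)=[\xi(t),\gamma+t\eta]_0+[\lambda,\eta'(t)]_0,$$
with $\xi(t)$ in a fixed complement of $\lambda$. By rigidity, this linear system in $(\xi,\eta')$ has full column rank at $t=0$. Its solution therefore extends holomorphically to $t=0$.

Apply the linear combination of coordinates associated with $X\in\mathcal A$. The left side is constant in $t$, and the right side is $t\,\xi(t)X\eta$. Hence $\xi(0)X\eta=0$. By continuity in $\eta$, the map $\phi$ takes all its values in $\mathcal L_0+\mathcal R_0$, and modulo $\mathcal R_0$ it induces a map $\bar R\to\bar L$ whose graph is a null space. This map is non-zero, because $\phi\ne0$ takes values in $\mathcal C$. That contradicts the goodness of $p$. □

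### 4.4. Global uniqueness

**Proposition 6.** *Under (3), a generic $A\in\mathcal X$ is conjugate to every $A'\in\mathcal X$ with $\Phi(A')=\Phi(A)$.*

**Proof:** Let $W$ be the Zariski closure of $\Phi(\mathcal X)$. Its dimension is at most $d$ by conjugation invariance. It is at least $d$ because $\Phi_\tau$ is an immersion on the slice for small $\tau$.

Let $\mathcal X'$ be the proper closed set of triples whose rows $\lambda M_x$, $|x|<n$, do not span. We claim that $\dim\Phi(\mathcal X')<d$. On the minimal triples of $\mathcal X'$, this follows because conjugation acts freely. A non-minimal triple has the same image as its minimal subquotient, which has some number $N'<N$ of states. Those images have dimension at most $(\sigma-1)N'^2+2N'<d$.

There is therefore a non-empty Zariski-open set $\mathcal U\subset\mathcal X$, invariant under conjugation, on which the following hold:

- $\Phi(A)$ is a smooth point of $W$ outside the closure of $\Phi(\mathcal X')$;
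- $A$ is $(n-1)$-rigid, which is generic by Lemma 2;
- $\gamma$ is not an eigenvector of $M_1$.

First let $A=A_\tau(p)\in\mathcal U$, with $p$ good and $\tau\ne0$ small enough for Proposition 5. Suppose $A'=(\lambda',M',\gamma')$ has the same image. Then $A'\notin\mathcal X'$, so
$$Z=\{\Phi(\lambda',M',\eta):\eta\in\mathbb C^N\}$$
is an $N$-dimensional linear space in $W$ containing $\Phi(A)$. Since $W$ is smooth of dimension $d$ at $\Phi(A)$, the slice parametrizes a full neighborhood of that point in $W$. After rescaling coordinates, $Z$ is thus $\tau$-flat, and so equals $\mathcal L_\tau$ or $\mathcal R_\tau$.

In the first case, taking $\eta=M_1'\gamma'$ gives a row $\xi$ with
$$\xi M_x\gamma=\lambda'M'_xM'_1\gamma'=\lambda M_xM_1\gamma\qquad(|x|<n).$$
Rigidity then makes $M_1\gamma$ a multiple of $\gamma$, which is excluded.

In the second case there is an invertible $S$ with $\Phi(\lambda',M',\eta)=\Phi(\lambda,M,S\eta)$ for all $\eta$. Hence $S\gamma'=\gamma$, and $\lambda'M'_x=\lambda M_xS$ for $|x|\le n$. It follows that $\lambda M_x(SM'_a-M_aS)=0$ for $|x|<n$. These rows span, so $A'$ is conjugate to $A$.

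Finally, the set of triples for which the proposition fails is constructible, by Chevalley's theorem, and invariant under conjugation. If it were Zariski-dense, it would contain a non-empty invariant Zariski-open set $\mathcal U'$. Every triple in $\mathcal X$ with diagonalizable $Y_0$ is conjugate to some $A_\tau(p)$. So $A_\tau(p)\in\mathcal U\cap\mathcal U'$ would hold for generic $(p,\tau)$, and hence for some good $p$ and all but finitely many $\tau$. This contradicts what we have just proved. □

**Proof of Theorem 1(a):** By Section 3.3 we may assume $\mu=\min(m,N)\ge4$. Take $j=\lfloor(\mu-1)/3\rfloor$. Then $\mu/6\le j\le N/2$ and $m\ge3j+1$. Moreover,
$$2h+g+3<\log(N^2/j)+6\le\Lambda+6+\log6<\Lambda+9.$$
Every integer $n\ge\Lambda+8$ therefore satisfies (3), and Proposition 6 applies. Automata with fewer than $N$ states are included by adding states of weight zero. The real points of a proper complex subvariety form a proper real algebraic set, so the conclusion holds for generic real automata. □

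## 5. Application to large vocabularies

In speech and text applications, $n$ is small and $\sigma$ is large, so the additive constant in Theorem 1 matters. In this regime we can make every state slow and obtain a sharper result.

**Theorem 2.** *Let $n\ge3$, $\sigma\ge9$ and $r=\lfloor\sigma/3\rfloor-1$. A generic $N$-state automaton is $(2N,n)$-determined if $N\le r^{n-1}$. It is not $(m,n)$-determined for any $m$ if $N\ge8\sigma^{n-1}$, and it is not $(1,n)$-determined if $N\ge2\sigma^{(n-1)/2}$.*

**Proof:** The negative statements follow from Proposition 2, and the case $N=1$ from Proposition 3. For $N\ge2$, Proposition 1 lets us take $m=3N+1$. We run Section 4 with $j=N$, so that $s=1$, $h=0$ and $Y_0=0$. The restriction $j\le N/2$ was needed only for Lemmas 2 and 4, which we now replace.

*Replacement for Lemma 2.* Let $\ell\ge1$ and $q\le N\le qr^\ell$. We construct an $\ell$-rigid triple with $E=F^\top=\Pi_q$, $Y_0=0$, $Y_1$ diagonal with distinct entries, and $Y_2$ the all-ones matrix. The case $q>N$ again follows by padding.

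Choose disjoint sets $\Sigma_1,\Sigma_2,\Sigma_3$ of $r$ further letters each, and take generic matrices for the letters of $\Sigma_3$. By Lemma 1, the rows of $EY_w$, with $w\in\Sigma_3^*$ and $|w|<\ell$, span a space $V$ of dimension at least $\min(N,qr^{\ell-1})\ge N/r$. We can therefore choose the matrices $Y_c$, $c\in\Sigma_1$, so that
$$Y_cF=0,\qquad\sum_{c\in\Sigma_1}VY_c=\{\xi:\xi F=0\}.$$
Equation (2) for the strings $wc$ then forces $\dot F=FT$ for some $q\times q$ matrix $T$. The symmetric choice for $\Sigma_2$ forces $\dot E=SE$. The empty string gives $S=-T$. The letters $1$ and $2$ make $T$ commute with a diagonal matrix with distinct entries and with the all-ones matrix. So $T$ is scalar.

With $q=\sigma-1$ and $\ell=n-2$, this gives the rigidity needed in Proposition 4. There $P_z$ and $Q_{z'}$ now have degree 1, and we use all $w$ with $|w|\le n-2$. With $q=1$ and $\ell=n-1$, it gives the hypothesis of Lemma 3 and the rigidity needed in Sections 4.3 and 4.4. Apart from $n\ge3$, these were the only uses of the bound on $n$ in (3).

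*Replacement for Lemma 4.* The first claim follows from (4) with $U=0$. For the second, having no common left eigenvector is a Zariski-open condition on a pair of matrices, so one example suffices. Use (4) with $U$ equal to half the cyclic shift, and let $H$ have distinct non-zero entries.

Let $y,y'\in\{x\}\cup x\Sigma$ be distinct. A common left eigenvector of $HM_y$ and $HM_{y'}$ is an eigenvector of $M_y^{-1}M_{y'}$, which is a non-constant fractional linear function of $U$. It is therefore an eigenvector of $U$, then of $M_y$, and then of $H$. But eigenvectors of $U$ have no zero entry, while those of $H$ are coordinate vectors.

Propositions 4, 5 and 6 now follow with the same proofs. □

For example, the HMIHY task of Cortes and Mohri (2005) has a vocabulary of 5,405 words. Over this vocabulary, expected counts up to trigrams fail to determine generic automata with 5,407 or more states. The moments of the same counts determine generic automata with up to 3,240,000 states.

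## 6. Conclusion

The moments used by moment kernels identify a generic automaton almost as soon as there are as many of them as there are parameters. Only the first $2N$ moments of each count are informative, and together they halve the $n$-gram order needed by expected counts.

These results concern exact moments and automata with generic weights on all transitions. They do not give an efficient reconstruction algorithm or a bound on sensitivity to noise. Those questions remain open, as do the case of bigrams in Theorem 2 and the thresholds for sparse families such as word lattices.

## Notes

1. Neither genericity nor the bound on the competing automaton can be dropped. The strings $0^n10^{n-1}$ and $0^{n-1}10^n$ contain every string of length at most $n$ equally often; they are $n$-abelian equivalent in the sense of Karhumäki, Saarela, and Zamboni (2013). Their point masses have $2n+1$ states and the same $(m,n)$-profile for every $m$. Moving a little mass from one string to the other also changes any distribution of full support without changing its profile.
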